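\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\caZ}{\mathcal{Z}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\set}[1]{\{#1\}}

\title{Covering Numbers of Base Polytopes}
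\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The base polytope of a submodular function on $n$ elements can have $n!$ extreme points. To approximate eigenvalues of submodular Laplacians, Yoshida replaced each base polytope by an $\epsilon$-cover obtained from an enclosing $\ell_1$-ball. Such a cover can be exponentially larger than necessary.

In this paper, we determine the covering number $N(\epsilon)$ of every base polytope, at every radius and in every $\ell_p$-norm, up to absolute constant factors in $\epsilon$ and in $\log N(\epsilon)$. Its logarithm is the number of bits needed when each coordinate of a worst-case random point is rounded and encoded on its own. We also give a randomized polynomial-time algorithm that uses a value oracle to describe an $\epsilon$-cover of size at most $N(\epsilon/C)^C$, where $C$ is an absolute constant. For general convex sets, both statements fail by polynomial factors.

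With the same tools, we show that coordinatewise soft thresholding, with thresholds computed in polynomial time, recovers a point of any base polytope from Gaussian noise with a risk within a constant factor of the minimax risk.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $V$ be a set of $n$ elements. A function $F\colon 2^V\to\bbR$ is \emph{submodular} if $F(S)+F(S')\ge F(S\cap S')+F(S\cup S')$ for all $S,S'\subseteq V$. We always assume $F(\emptyset)=0$. Writing $w(S)=\sum_{v\in S}w(v)$, the \emph{base polytope} of $F$ is
\[
B(F)=\set{w\in\bbR^V \mid w(S)\le F(S)\ \ (S\subseteq V),\ \ w(V)=F(V)}.
\]
Examples include simplices, matroid base polytopes, permutohedra, and the set of demand vectors that can be routed in a capacitated network.

An \emph{$\epsilon$-cover} of a compact set $K\subseteq\bbR^V$ in the $\ell_p$-norm is a subset of $K$ that comes within distance $\epsilon$ of every point of $K$. The \emph{covering number} $N_p(\epsilon,K)$ is the least size of such a subset.

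Covers of base polytopes are the main tool in Yoshida's algorithms for eigenvalues of submodular Laplacians~\cite{Yoshida}. His semidefinite programs have constraints for each point of a cover, and their rounding loses the logarithm of its size. For non-negative $F$, he observed that $B(F)$ lies in the $\ell_1$-ball of radius $2\|F\|_\infty$, where $\|F\|_\infty=\max_S F(S)$. Maurey's empirical method then gives
\begin{equation}\label{eq:maurey}
\log N_2(\epsilon,B(F))=O\bigl(\|F\|_\infty^2\,\epsilon^{-2}\log n\bigr).
\end{equation}
He also exhibited one family of functions for which this bound is nearly attained. For other functions it is far from the truth. If $F(S)=|S|^{1/3}$, then the $j$-th largest coordinate of a point of $B(F)$ is at most $j^{-2/3}$. Hence, for fixed $\epsilon$, there is a cover of polynomial size, whereas the right side of~\eqref{eq:maurey} has order $n^{2/3}\log n$. This suggests the following question.
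\begin{quote}
\emph{What is the covering number of a given base polytope, and can a cover of roughly that size be found from a value oracle?}
\end{quote}

For general convex bodies given by an oracle, even the question of whether one ball suffices is intractable: polynomially many queries cannot approximate the Euclidean diameter within a factor of $o(\sqrt{n/\log n})$~\cite{BGKKLS}. Volumetric methods produce covers that are optimal up to a factor of $2^{O(n)}$~\cite{DPV}, which gives no information when the covering number is subexponential. Estimates at all radii are known for bodies that are invariant under permutations and sign changes of the coordinates~\cite{EN,Schutt}, but a base polytope need not have any symmetry.

The closest results for submodular functions concern the two ends of the range of radii. If $F$ is symmetric, then $N_1(\epsilon,B(F))=1$ exactly when $\epsilon\ge2\|F\|_\infty$. Thus, covering with one $\ell_1$-ball is unconstrained submodular maximization, which Feige, Mirrokni, and Vondr\'ak~\cite{FMV} approximate within a constant factor. If $F$ is the rank function of a matroid, then covering the extreme points with small balls amounts to counting bases. Anari, Oveis Gharan, and Vinzant~\cite{AOV} showed that the logarithm of the number of bases is within a factor of two of the largest sum of the coordinate entropies of a random base.

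\subsection{Our contributions}

We show that a formula of the latter kind holds for every submodular function and every radius. Let $W$ be a random point of $K$ that takes finitely many values. A \emph{scalar quantizer} is a map $Q(w)=(Q_v(w(v)))_{v\in V}$, where the functions $Q_v\colon\bbR\to\bbR$ are arbitrary. With $H$ denoting Shannon entropy, we define the \emph{scalar entropy} of $K$ as
\[
H_p(\epsilon,K)=\sup_W\ \inf_Q\Bigl\{\sum_{v\in V}H\bigl(Q_v(W(v))\bigr)\ \Bigm|\ \E\|W-Q(W)\|_p^p\le\epsilon^p\Bigr\}.
\]
The inner problem depends only on the one-dimensional marginals of $W$.

\begin{theorem}\label{the:formula}
There is an absolute constant $C$ such that, for every submodular function $F$, every $p\in[1,\infty)$, and every $\epsilon>0$, we have
\[
\frac12\log N_p(32\epsilon,B(F))\le H_p(\epsilon,B(F))\le C\log N_p(\epsilon/C,B(F)).
\]
\end{theorem}

The left inequality holds for every compact set. The right inequality says that, on a base polytope, ignoring all dependence among the coordinates costs only a constant factor. It fails for closely related sets.

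\begin{example}[Intersections of two base polytopes]
Take the cut functions of the two perfect matchings of an even cycle. Their base polytopes intersect in the segment $K$ with endpoints $\pm(1,-1,\ldots,1,-1)$. We have $N_2(\eta\sqrt n,K)\le\lceil1/\eta\rceil$. If $W$ is a random endpoint, then each coordinate costs either one bit or a mean squared error of at least one. Hence $H_2(\sqrt n/2,K)\ge3n/4$.
\end{example}

\begin{example}[Bodies invariant under sign changes]
Let $K$ be the convex hull of $2^d$ cubes $[-1,1]^d$ placed on disjoint blocks of coordinates. Maurey's method gives $\log N_2(\eta\sqrt d,K)=O(d/\eta^2)$. If $W$ is a random extreme point, then each coordinate costs either $\Omega(d2^{-d})$ bits or a mean squared error of at least $2^{-d}$. Hence $H_2(\sqrt d/2,K)=\Omega(d^2)$.
\end{example}

Next, we answer the algorithmic part of the question. In algorithmic statements, all input numbers are rational, and polynomial time means polynomial in $n$, in $p$, and in the bit lengths of the parameters and of the values of $F$.

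\begin{theorem}\label{the:algorithm}
There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Given a value oracle of a submodular function $F$, an integer $p\ge1$, and $\epsilon>0$, with probability at least $9/10$ it outputs a number $h$ such that
\[
\log N_p(\epsilon,B(F))\le h\le C\log N_p(\epsilon/C,B(F)),
\]
together with a description of an $\epsilon$-cover of $B(F)$ of size at most $2^h$. The cover can be listed in time $2^h$ times a polynomial.
\end{theorem}

Since $C$ does not depend on $p$, the choice $p=\lceil\log_2n\rceil$ handles the $\ell_\infty$-norm. A constant loss in the radius is unavoidable, because approximating $\|F\|_\infty$ within a fixed factor below two takes exponentially many queries even for symmetric $F$~\cite{FMV}. At the two ends of the range of radii, we obtain the following. Here $\rad(F)=\max_{w\in B(F)}\|w\|_2$ is the parameter that governs the additive errors in~\cite{Yoshida}.

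\begin{corollary}\label{cor:ends}
The $\ell_p$-diameter of $B(F)$, the radius $\rad(F)$, and, for integer-valued $F$, the number $\log|B(F)\cap\bbZ^V|$ can be approximated within absolute constant factors in randomized polynomial time.
\end{corollary}

Finally, we consider the statistical counterpart of covering. We observe $w+\sigma g$, where $w\in K$ is unknown and $g$ is a standard normal vector. The \emph{minimax risk} is
\[
\risk(\sigma,K)=\inf_{\hat w}\sup_{w\in K}\E\|\hat w(w+\sigma g)-w\|_2^2 .
\]
Let $\soft_\lambda(x)=\mathrm{sign}(x)\max\set{|x|-\lambda,0}$ for $\lambda\in[0,\infty]$.

\begin{theorem}\label{the:minimax}
There is a randomized polynomial-time algorithm that, given a value oracle of a submodular function $F$ and $\sigma>0$, computes $w_0\in B(F)$ and thresholds $\lambda_v\in[0,\infty]$ $(v\in V)$ such that the following holds with probability at least $9/10$. The estimator
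\[
\hat w(x)(v)=w_0(v)+\soft_{\lambda_v}\bigl(x(v)-w_0(v)\bigr)
\]
satisfies $\sup_{w\in B(F)}\E\|\hat w(w+\sigma g)-w\|_2^2\le C\,\risk(\sigma,B(F))$ for an absolute constant $C$. The algorithm also approximates $\risk(\sigma,B(F))$ within an absolute constant factor.
\end{theorem}

Coordinatewise rules are known to be nearly minimax on boxes~\cite{DLM} and on $\ell_p$-balls~\cite{DJballs}. For arbitrary bounded convex sets, Neykov~\cite{Neykov} expressed the minimax risk through local covering numbers, with an estimator that is not efficient. For centrally symmetric polytopes, Javanmard and Zhang~\cite{JZ} lose the logarithm of the number of facets, which can be linear in $n$ here. We know of no earlier constant-factor result for all base polytopes, either for covering or for efficient estimation.

\begin{remark}
Theorem~5.5 of the arXiv version of~\cite{Yoshida} asserts that covers of radius $\epsilon\cdot\rad(F)$ have polynomial size for fixed $\epsilon$. This does not hold in general. For the cut function of a perfect matching, $B(F)$ is a cube of dimension $n/2$ with $\rad(F)=\sqrt n$, and it has $2^{\Omega(n)}$ extreme points at pairwise distance at least $\sqrt n$. The proof there applies a cover of an $\ell_1$-ball to points that are only bounded in the $\ell_2$-norm. The bound~\eqref{eq:maurey} is not affected.
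\end{remark}

\subsection{Proof sketch}

We translate $B(F)$ so that it contains the origin, and we write the positive part of a point in binary. The negative part is treated in the same way. A point then becomes a set of \emph{digits}. A digit of size $s$ that occurs with probability $\pi$ can either be dropped, at the cost of an error $s^p$, or be recorded, at the cost of about $\log(1/\pi)$ bits. Taking the cheaper option for each digit gives a scalar quantizer.

To show that no cover does much better, we resample the digits independently. Independent digits cannot be compressed jointly, but the resulting vector is usually outside $B(F)$. It has to be repaired without losing more than a constant fraction of its information, and there are two obstacles.

First, a coordinate of a point of $B(F)$ cannot be changed on its own, since the coordinates have a fixed sum. We therefore use only a random half $A$ of the coordinates and let the other half absorb the changes. Random halves also appear in~\cite{FMV}, but we need the stronger property that the unused coordinates in $A$ can be held at zero. We obtain it from the convexity of the Lov\'asz extension. As a result, the non-monotone function $F$ on $V$ is replaced with a monotone submodular function $\rho$ on the digits.

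Second, the sampled digits compete for capacity. Here we use the correlation gap of monotone submodular functions~\cite{ADSY,CCPV}, as is done for contention resolution schemes~\cite{CVZ}. It shows that a constant fraction of the digits survive at a constant fraction of their sizes.

The function $\rho$ also gives a greedy algorithm for finding a set of digits that is expensive under given code lengths. We run it repeatedly, and we shorten the code of a digit each time the digit is selected. The final code lengths define the cover, and the selection frequencies certify that it is nearly optimal. For Theorem~\ref{the:minimax}, we run the same process with other weights. Its lower bound uses the additional fact that the repair is a Lipschitz function of the sampled digits, so that the absorbing coordinates reveal little through the noise.

\subsection{Discussions}

The analysis of the semidefinite program in Section~6 of~\cite{Yoshida} uses only the radii and the sizes of the covers. Theorem~\ref{the:algorithm} can be substituted there, which makes the running time and the approximation ratio depend on the covering numbers of the given functions. For that application it would be enough to cover the extreme points. Our lower bound uses other points of the polytope, and we do not know how to approximate the covering number of the extreme points alone.

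Our constants are large, and we have not tried to optimize them. Randomness is used only to sample the sets $A$, and it would be interesting to remove it.

\subsection{Organization}

Section~\ref{sec:pre} collects standard facts. Section~\ref{sec:digits} introduces digits and their rank function. Theorems~\ref{the:formula}, \ref{the:algorithm}, and~\ref{the:minimax} are proved in Sections~\ref{sec:formula}, \ref{sec:cover}, and~\ref{sec:minimax}, respectively.

\section{Preliminaries}\label{sec:pre}

We assume $n\ge2$, and $\log$ is to base two. For a vector $x$, we denote its positive part by $x^+$, its support by $\supp(x)$, and the sum of its entries over a set $S$ by $x(S)$. For a set function $G$, we write $G(i\mid S)=G(S\cup\set i)-G(S)$.

\begin{lemma}[See~\cite{Fujishige,GLS,NA}]\label{lem:standard}
Let $F\colon2^V\to\bbR$ be submodular.
\begin{itemize}
\item[(i)] For every ordering $v_1,\ldots,v_n$ of $V$, the \emph{greedy vector} $w(v_j)=F(v_j\mid\set{v_1,\ldots,v_{j-1}})$ belongs to $B(F)$.
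\item[(ii)] For $A\subseteq V$, the function $U\mapsto\min_{S\subseteq A}F(S\cup U)$ on the subsets of $V\setminus A$ satisfies the submodular inequality.
\item[(iii)] If $S$ is a random set and $x(v)=\Pr[v\in S]$, then $\E F(S)\ge\int_0^1F(\set{v\mid x(v)>t})\,\mathrm dt$.
\item[(iv)] The minimum of $F$ and the point of $B(F)$ of least $\ell_2$-norm can be computed in polynomial time. That point minimizes every $\ell_p$-norm over $B(F)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Correlation gap~\cite{ADSY,CCPV}]\label{lem:gap}
Let $\rho$ be a monotone submodular function with $\rho(\emptyset)=0$, and let $J$ be a random set. If $R$ contains each element $i$ independently with probability $\Pr[i\in J]$, then $\E\rho(R)\ge(1-1/e)\E\rho(J)$.
\end{lemma}

Subtracting a vector $w_0\in B(F)$ from $F$, as a modular function, translates $B(F)$ by $-w_0$. This changes none of $N_p$, $H_p$, and $\risk$. We take $w_0$ to be a greedy vector, and from now on we assume that $F$ is \emph{centered}, meaning that
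\[
F\ge0\quad\text{and}\quad F(\emptyset)=F(V)=0 .
\]
The function $\bar F(S)=F(V\setminus S)$ is then also centered and submodular, and $B(\bar F)=-B(F)$. We handle positive parts of points using $F$, and negative parts using $\bar F$.

\section{Digits and their Rank Function}\label{sec:digits}

In Section~\ref{subsec:extension}, we describe values that can be prescribed on a subset of the coordinates. In Section~\ref{subsec:rank}, we define the rank function of digits. In Section~\ref{subsec:admissible}, we derive the two properties of it that are used later.

\subsection{Prescribing coordinates}\label{subsec:extension}

For $A\subseteq V$, let
\[
P_A=\set{x\in\bbR_{\ge0}^V\mid\supp(x)\subseteq A,\ \ x(S)\le F(S)\ \ (S\subseteq A)}.
\]
If $x\in P_A$ and $0\le x'\le x$, then $x'\in P_A$. The next proof uses the comparison argument of Topkis~\cite{Topkis}.

\begin{lemma}\label{lem:extension}
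There is a map $\ext_A\colon P_A\to B(F)$ such that $\ext_A(x)$ agrees with $x$ on $A$ and $\|\ext_A(x)-\ext_A(x')\|_1\le2\|x-x'\|_1$ for all $x,x'\in P_A$.
\end{lemma}
\begin{proof}
For $U\subseteq V\setminus A$, let $F_x(U)=\min_{S\subseteq A}\set{F(S\cup U)-x(S)}$. This function is submodular by Lemma~\ref{lem:standard}(ii). We have $F_x(\emptyset)=0$ because $x\in P_A$. We also have $F_x(V\setminus A)=-x(A)$ because $F\ge0$, $x\ge0$, and $F(V)=0$.

Fix an ordering of $V\setminus A$, and let $b_x$ be the greedy vector of $F_x$. Define $\ext_A(x)$ to be $x$ on $A$ and $b_x$ on $V\setminus A$. Its entries sum to zero, and
\[
x(S)+b_x(U)\le x(S)+F_x(U)\le F(S\cup U)\qquad(S\subseteq A,\ U\subseteq V\setminus A).
\]
Hence $\ext_A(x)\in B(F)$.

Suppose that $x\le x'$ and $U\subseteq U'$. Let $S$ and $S'$ attain the minima in $F_{x'}(U)$ and $F_x(U')$, respectively. Then
\begin{align*}
F(S\cup U)+F(S'\cup U')&\ge F((S\cap S')\cup U)+F(S\cup S'\cup U'),\\
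x'(S)+x(S')&\le x(S\cap S')+x'(S\cup S').
\end{align*}
Subtracting gives $F_{x'}(U)+F_x(U')\ge F_x(U)+F_{x'}(U')$. Thus $b_{x'}\le b_x$, and so $\|b_x-b_{x'}\|_1=x'(A)-x(A)=\|x-x'\|_1$. This proves the Lipschitz bound when $x\le x'$. In general, we compare both vectors with their coordinatewise minimum.
\end{proof}

\subsection{The rank function}\label{subsec:rank}

Fix a \emph{resolution} $\delta>0$. A \emph{digit} is a pair $i=(v,j)$, where $v\in V$ and $j\ge0$ is an integer with $2^j\delta\le F(\set v)$. We say that $i$ lies \emph{at} $v$ and has \emph{size} $s_i=2^j\delta$. Let $D$ be the set of digits. For $I\subseteq D$, let $u_I(v)$ be the total size of the digits of $I$ at $v$. This is at most twice the largest of those sizes, and hence
\begin{equation}\label{eq:digits-norm}
\|u_I\|_p^p\le2^p\sum_{i\in I}s_i^p .
\end{equation}

We call $I$ \emph{feasible} if $u_I(S)\le F(S)$ for all $S\subseteq\supp(u_I)$. Singletons are feasible, and so are subsets of feasible sets. If $u_I\le w^+$ for some $w\in B(F)$, then $I$ is feasible. In particular, the binary expansions of the integers $\lfloor w^+(v)/\delta\rfloor$ define a feasible set $I(w)$, and
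\begin{equation}\label{eq:resolution}
\|w^+-u_{I(w)}\|_p\le n\delta .
\end{equation}

For $A\subseteq V$ and $I\subseteq D$, we define
\[
\rho_A(I)=\min_{S\subseteq A}\set{F(S)+u_I(A\setminus S)} .
\]
Given an ordering of $D$ and a set $R\subseteq D$, we define the \emph{allocation} $y=y(A,R)\in\bbR^D$ by $y_i=\rho_A(i\mid\set{i'\in R\mid i'\text{ precedes }i})$ for $i\in R$, and $y_i=0$ for $i\notin R$. Let $\tilde y(v)$ be the sum of $y_i$ over the digits at $v$.

\begin{lemma}\label{lem:allocation}
The function $\rho_A$ is monotone and submodular, and $0\le\rho_A(I)\le s(I)$. Every allocation satisfies $0\le y_i\le s_i$ and $\tilde y\in P_A$. Adding a digit $i$ to $R$ changes $y$ by at most $2s_i$ in the $\ell_1$-norm.
\end{lemma}
\begin{proof}
As a function of $I\cup S\subseteq D\cup A$, the term $u_I(A\setminus S)$ is the cut function of a directed graph with an arc of weight $s_i$ from each digit $i$ at $v\in A$ to $v$. Hence $\rho_A$ is submodular by Lemma~\ref{lem:standard}(ii). By definition, $\rho_A(\emptyset)=0$, the marginal value of a digit $i$ is in $[0,s_i]$, and it is zero if $i$ lies outside $A$.

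For $S\subseteq A$, let $R_S$ consist of the digits of $R$ at elements of $S$. Submodularity gives $\tilde y(S)=y(R_S)\le\rho_A(R_S)\le F(S)$. Thus $\tilde y\in P_A$.

When $i$ is added to $R$, the entry $y_i$ grows by at most $s_i$ and no other entry grows. The sum of the entries, which is $\rho_A(R)$, does not decrease. Hence the other entries lose at most $s_i$ in total.
\end{proof}

The following lemma is what allows us to handle non-monotone functions.

\begin{lemma}\label{lem:half}
If $A$ is a uniformly random subset of $V$ and $I$ is feasible, then $\E\rho_A(I)\ge s(I)/4$.
\end{lemma}
\begin{proof}
Let $U=\supp(u_I)$ and $G(S)=F(S)+u_I(U\setminus S)$. Then $G$ is non-negative and $G-G(\emptyset)$ is submodular. By feasibility, $G(S)\ge s(I)$ for every $S\subseteq U$.

Let $S_A$ attain the minimum in $\rho_A(I)$. Put $A'=A\triangle U$, which is also uniformly distributed, and $S=S_A\cup S_{A'}$. We have $F(S)\le F(S_A)+F(S_{A'})$ because $F$ is non-negative and submodular. Since $U\subseteq A\cup A'$, we also have $U\setminus S\subseteq(A\setminus S_A)\cup(A'\setminus S_{A'})$. Therefore $G(S)\le\rho_A(I)+\rho_{A'}(I)$.

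The sets $A$ and $A'$ agree outside $U$. Hence $x(v)=\Pr[v\in S]$ is at most $1/2$ for $v\notin U$, and $\set{v\mid x(v)>t}\subseteq U$ for $t\ge1/2$. By Lemma~\ref{lem:standard}(iii),
\[
2\E\rho_A(I)\ge\E G(S)\ge\int_{1/2}^1G(\set{v\mid x(v)>t})\,\mathrm dt\ge\frac{s(I)}2.\qedhere
\]
\end{proof}

\begin{definition}
The \emph{rank function} of a distribution $\caA$ on subsets of $V$ is $\rho=\E_{A\sim\caA}\rho_A$. The distribution is \emph{good} if $\rho(I)\ge s(I)/5$ for every feasible set $I$.
\end{definition}

The uniform distribution is good by Lemma~\ref{lem:half}. For the algorithms, we use a sample from it.

\begin{corollary}\label{cor:sample}
For an integer $t\ge1$, the empirical distribution of $200(|D|+t)$ independent uniformly random subsets of $V$ is good with probability at least $1-2^{-t}$. Its rank function can be evaluated with that many submodular minimizations.
\end{corollary}
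\begin{proof}
For a non-empty feasible set $I$, the ratio $\rho_A(I)/s(I)$ lies in $[0,1]$ and has mean at least $1/4$. By Hoeffding's inequality, its sample mean is below $1/5$ with probability at most $e^{-(|D|+t)}$. There are at most $2^{|D|}$ sets $I$.
\end{proof}

\subsection{Admissible sets}\label{subsec:admissible}

Fix a good distribution $\caA$ with rank function $\rho$. A set $J\subseteq D$ is \emph{admissible} if $\rho(J')\ge s(J')/10$ for every $J'\subseteq J$. Feasible sets are admissible. A vector $\pi\in[0,1]^D$ is \emph{admissible} if $\pi_i=\Pr[i\in J]$ for some random admissible set $J$. We write $R\sim\pi$ for a set that contains each digit $i$ independently with probability $\pi_i$.

For weights $a\in\bbR_{\ge0}^D$, the \emph{density ordering} lists the digits in non-increasing order of $a_i/s_i$. The sets $\Pi_t=\set{i\mid a_i/s_i>t}$ are prefixes of this ordering, and
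\begin{equation}\label{eq:layers}
\sum_{i\in D}\frac{a_i}{s_i}z_i=\int_0^\infty z(\Pi_t)\,\mathrm dt\qquad(z\in\bbR^D).
\end{equation}
The procedure $\textsc{Greedy}(a)$ starts with $J=\emptyset$, scans the digits of positive weight in the density ordering, and adds $i$ to $J$ if $\rho(i\mid J)\ge s_i/10$.

\begin{lemma}\label{lem:greedy}
The output $J$ of $\textsc{Greedy}(a)$ is admissible, and $a(I)\le10\,a(J)$ for every feasible set $I$.
\end{lemma}
\begin{proof}
Admissibility follows from the acceptance rule and submodularity. Let $\Pi=\Pi_t$ for some $t\ge0$. Every $i\in\Pi\setminus J$ was rejected, and so $\rho(i\mid J\cap\Pi)<s_i/10$. Hence
\[
\frac{s(I\cap\Pi)}5\le\rho(I\cap\Pi)\le\rho(J\cap\Pi)+\sum_{i\in(I\cap\Pi)\setminus J}\rho(i\mid J\cap\Pi)\le s(J\cap\Pi)+\frac{s(I\cap\Pi)}{10}.
\]
Thus $s(I\cap\Pi)\le10\,s(J\cap\Pi)$, and~\eqref{eq:layers} gives the claim.
\end{proof}

\begin{lemma}\label{lem:independent}
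Let $\pi$ be admissible and $a\in\bbR_{\ge0}^D$. Let $A\sim\caA$ and $R\sim\pi$ be independent, and let $y=y(A,R)$ be the allocation in the density ordering. Then
\[
\E\sum_{i\in D}\frac{a_i}{s_i}y_i\ge\frac1{16}\sum_{i\in D}\pi_ia_i .
\]
\end{lemma}
\begin{proof}
Let $J$ be a random admissible set with marginals $\pi$. For every prefix $\Pi$, Lemma~\ref{lem:gap} gives
\[
\E y(\Pi)=\E\rho(R\cap\Pi)\ge(1-1/e)\E\rho(J\cap\Pi)\ge\frac{1-1/e}{10}\sum_{i\in\Pi}\pi_is_i\ge\frac1{16}\sum_{i\in\Pi}\pi_is_i .
\]
We conclude by~\eqref{eq:layers}.
\end{proof}

\section{Characterizing the Covering Number}\label{sec:formula}

In this section, we prove Theorem~\ref{the:formula}. Fix $p\ge1$ and a parameter $\beta>0$, which converts errors into bits. For $\pi\in[0,1]^D$, we define
\begin{equation}\label{eq:psi}
d_i=\beta s_i^p,\qquad a_i=\min\Bigl\{d_i,\log\frac4{\pi_i}\Bigr\},\qquad\Psi(\pi)=\sum_{i\in D}\pi_ia_i,
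\end{equation}
where $a_i=d_i$ if $\pi_i=0$. Thus $a_i$ is the smaller of the cost of dropping the digit $i$ and the cost of recording it.

\subsection{Lower bound on the covering number}

We start with a statement about set families in a weighted Hamming distance.

\begin{lemma}\label{lem:hamming}
Let $\caX\subseteq2^D$ be non-empty and closed under taking subsets. Suppose that $\caZ\subseteq\caX$ has at most $N$ members and that every $X\in\caX$ has some $Z\in\caZ$ with $d(X\triangle Z)\le\Delta$. Then
\[
\E_{R\sim\pi}\ \max_{X\in\caX,\ X\subseteq R}a(X)\le7(\log N+\Delta).
\]
\end{lemma}
\begin{proof}
Let $L=\log N+\Delta$ and $m_i=\min\set{d_i,1}$. We first show that $m(X)\le5L/2$ for every $X\in\caX$. Let $Y$ be a uniformly random subset of $X$. For each $Z$,
\[
\E2^{-d(Y\triangle Z)}\le\prod_{i\in X}\frac{1+2^{-d_i}}2\le2^{-2m(X)/5}.
\]
The last step holds because $t\mapsto\log((1+2^{-t})/2)$ is convex and decreasing, vanishes at $0$, and is below $-2/5$ at $1$. Since $Y\in\caX$, we always have $\sum_{Z\in\caZ}2^{-d(Y\triangle Z)}\ge2^{-\Delta}$. Taking expectations gives $2^{-\Delta}\le N2^{-2m(X)/5}$, as claimed.

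Next, $1-\pi_i+\pi_i2^{a_i}\le\min\set{2^{d_i},5}\le5^{m_i}$. Hence every $Z\in\caZ$ satisfies $\E2^{a(Z\cap R)}\le5^{m(Z)}\le2^{6L}$. By Jensen's inequality,
\[
\E\max_{Z\in\caZ}a(Z\cap R)\le\log N+6L .
\]
Finally, if $X\subseteq R$ and $d(X\triangle Z)\le\Delta$, then $a(X)\le a(Z\cap R)+d(X\setminus Z)\le a(Z\cap R)+\Delta$.
\end{proof}

\begin{proposition}\label{pro:lower}
For every admissible vector $\pi$ and every $\epsilon>0$, we have
\[
\Psi(\pi)\le448\bigl(\log N_p(\epsilon,B(F))+\beta(128\epsilon)^p\bigr).
\]
\end{proposition}
\begin{proof}
Take $A$, $R$, and $y$ as in Lemma~\ref{lem:independent} for the weights in~\eqref{eq:psi}, and let $J=\set{i\mid y_i\ge s_i/32}\subseteq R$. Since $\sum_ia_iy_i/s_i\le a(J)+a(R)/32$, we have $\E a(J)\ge\Psi(\pi)/32$. Split the digits $(v,j)$ according to the parity of $j$. One of the two classes, say $D'$, satisfies
\begin{equation}\label{eq:parity}
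\E a(J\cap D')\ge\Psi(\pi)/64 .
\end{equation}

Let $X,Z\subseteq D'$, and suppose that the largest digit of $X\triangle Z$ at $v$ has size $s$. The smaller digits of $D'$ at $v$ have total size at most $s/3$. Hence $|u_X(v)-u_Z(v)|\ge2s/3$, while the sum of $s_i^p$ over the digits of $X\triangle Z$ at $v$ is at most $(4s/3)^p$. Summing over $v$, we obtain
\begin{equation}\label{eq:hamming}
d(X\triangle Z)\le\beta\bigl(2\|u_X-u_Z\|_p\bigr)^p .
\end{equation}

Now fix $A$, and let $\caX=\set{X\subseteq D'\mid u_X/32\in P_A}$. This family is closed under taking subsets. It contains $J\cap D'$ because $u_J/32\le\tilde y\in P_A$.

Take a smallest $\epsilon$-cover of $B(F)$, and assign each $X\in\caX$ to a point of the cover within distance $\epsilon$ of $\ext_A(u_X/32)$. Form $\caZ$ by choosing one set assigned to each point that is used. If $X$ and $Z$ are assigned to the same point, then restricting to the coordinates in $A$ shows that $\|u_X-u_Z\|_p\le64\epsilon$. By~\eqref{eq:hamming}, Lemma~\ref{lem:hamming} applies with $N=N_p(\epsilon,B(F))$ and $\Delta=\beta(128\epsilon)^p$. It gives $\E[a(J\cap D')\mid A]\le7(\log N+\Delta)$. We average over $A$ and use~\eqref{eq:parity}.
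\end{proof}

\subsection{Proof of Theorem~\ref{the:formula}}

\begin{proof}[Proof of the right inequality of Theorem~\ref{the:formula}]
Let $k=\log N_p(\epsilon,B(F))$. It suffices to show that $H_p(O(\epsilon),B(F))=O(k)$ with absolute constants. If $k=0$, then a constant quantizer has error at most $\epsilon$. Otherwise, set $\delta=\epsilon/n$ and $\beta=k/(128\epsilon)^p$, and let $\caA$ be uniform.

Given $W$, the vector $\pi_i=\Pr[i\in I(W)]$ is admissible, so $\Psi(\pi)\le896k$ by Proposition~\ref{pro:lower}. Let $D^*=\set{i\mid\log(4/\pi_i)\le d_i}$ and $Q^+(w)=u_{I(w)\cap D^*}$. This is a scalar quantizer. Its coordinate $v$ is determined by the indicators of the digits of $D^*$ at $v$, and an indicator with mean $\pi_i$ has entropy at most $\pi_i\log(4/\pi_i)$. Hence the entropies of the coordinates of $Q^+(W)$ sum to at most $896k$. By~\eqref{eq:digits-norm} and~\eqref{eq:resolution},
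\[
\bigl(\E\|W^+-Q^+(W)\|_p^p\bigr)^{1/p}\le n\delta+2\Bigl(\sum_{i\notin D^*}\pi_is_i^p\Bigr)^{1/p}\le\epsilon+2\Bigl(\frac{896k}\beta\Bigr)^{1/p}=O(\epsilon).
\]
The same argument for $\bar F$ and $-W$ gives a scalar quantizer for $(-W)^+$. The difference of the two quantizers has total entropy $O(k)$ and error $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of the left inequality of Theorem~\ref{the:formula}]
Take a maximal subset of $B(F)$ whose pairwise distances exceed $32\epsilon$. Its size $M$ is at least $N_p(32\epsilon,B(F))$, and we may assume $M\ge2$. Let $W$ be uniform on this subset. If $\E\|W-Q(W)\|_p^p\le\epsilon^p$, then $\|W-Q(W)\|_p\le16\epsilon$ with probability at least $15/16$. In that event, $W$ is the point of the subset nearest to $Q(W)$. The binary entropy of $1/16$ is below $7/16$, so Fano's inequality gives
\[
\sum_{v\in V}H\bigl(Q_v(W(v))\bigr)\ge H(Q(W))\ge\frac{15}{16}\log M-\frac7{16}\ge\frac12\log M.\qedhere
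\]
\end{proof}

\section{Constructing a Cover}\label{sec:cover}

In this section, we prove Theorem~\ref{the:algorithm}. The quantizer above was designed for one distribution, whereas a cover has to work for every point. We find suitable code lengths with the procedure of Section~\ref{subsec:repeated}, and we analyze the resulting cover in Section~\ref{subsec:analysis}.

\subsection{Repeated greedy selection}\label{subsec:repeated}

Algorithm~\ref{alg:repeated} takes a schedule of weights for each digit. A digit moves one step along its schedule whenever it is selected.

\begin{algorithm}[h]
\caption{Repeated greedy selection.}\label{alg:repeated}
\begin{algorithmic}[1]
\Require{an integer $T\ge1$ and weights $a_i(1)\ge\cdots\ge a_i(T+1)\ge0$ for each $i\in D$.}
\State{$n_i\leftarrow0$ for each $i\in D$.}
\For{$T$ rounds}
\State{Run \textsc{Greedy} with the weights $a_i(n_i+1)$, and let $J$ be its output.}
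\State{$n_i\leftarrow n_i+1$ for each $i\in J$.}
\EndFor
\State{\Return $\pi_i=n_i/T$ and $a_i^*=a_i(n_i+1)$ for each $i\in D$, and $\psi=\frac1T\sum_{i\in D}\sum_{t=1}^{n_i}a_i(t)$.}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repeated}
The vector $\pi$ returned by Algorithm~\ref{alg:repeated} is admissible, and $a^*(I)\le10\psi$ for every feasible set $I$.
\end{lemma}
\begin{proof}
The vector $\pi$ gives the marginals of the set selected in a uniformly random round. The weights in every round are at least $a^*$. By Lemma~\ref{lem:greedy}, $a^*(I)$ is therefore at most ten times the weight selected in that round. The average of the selected weights is $\psi$.
\end{proof}

\subsection{Analysis}\label{subsec:analysis}

Given $\beta$, we run Algorithm~\ref{alg:repeated} with
\begin{equation}\label{eq:schedule}
T=|D|+1,\qquad\ell(t)=\lceil\log(4T/t)\rceil,\qquad a_i(t)=\min\set{d_i,\ell(t)},
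\end{equation}
where $d_i=\beta s_i^p$ as before. The final code length of a digit is $\ell^*_i=\ell(n_i+1)\ge1$. We define
\[
D^*=\set{i\mid\ell^*_i\le d_i},\qquad\caZ^*=\set{Z\subseteq D^*\mid\ell^*(Z)\le10\psi},\qquad\caC=\set{u_Z\mid Z\in\caZ^*}.
\]

\begin{lemma}\label{lem:code}
The following hold.
\begin{itemize}
\item[(i)] $\psi\le3\Psi(\pi)$.
\item[(ii)] $\log|\caZ^*|\le11\psi+1$, and $\caZ^*=\set\emptyset$ if $10\psi<1$.
\item[(iii)] For every $w\in B(F)$, some $c\in\caC$ satisfies $\|w^+-c\|_p\le n\delta+2(10\psi/\beta)^{1/p}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $n_i\ge1$, the bound $n_i!\ge(n_i/e)^{n_i}$ gives
\[
\frac1T\sum_{t=1}^{n_i}\ell(t)\le\pi_i\Bigl(1+\log\frac{4e}{\pi_i}\Bigr)\le3\pi_i\log\frac4{\pi_i}.
\]
The contribution of $i$ to $\psi$ is also at most $\pi_id_i$, and (i) follows.

For $i\in D^*$, all the weights $a_i(t)$ with $t\le n_i$ are at least one. Hence $\pi(D^*)\le\psi$, and $\sum_{i\in D^*}2^{-\ell^*_i}\le\sum_{i\in D^*}(n_i+1)/(4T)\le(\psi+1)/4$. It follows that
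\[
|\caZ^*|\le2^{10\psi}\sum_{Z\subseteq D^*}2^{-\ell^*(Z)}=2^{10\psi}\prod_{i\in D^*}\bigl(1+2^{-\ell^*_i}\bigr)\le2^{11\psi+1}.
\]
The second claim of (ii) holds because $\ell^*_i\ge1$.

For (iii), let $Z=I(w)\cap D^*$. By Lemma~\ref{lem:repeated}, we have $\ell^*(Z)+d(I(w)\setminus Z)=a^*(I(w))\le10\psi$. Thus $u_Z\in\caC$, and the error bound follows from~\eqref{eq:digits-norm} and~\eqref{eq:resolution}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:algorithm}]
Let $\epsilon_0=2^{-25}\epsilon$, $\delta=\epsilon_0/n$, and $N=N_p(\epsilon_0,B(F))$. The number of digits is polynomial. We sample distributions for $F$ and $\bar F$ by Corollary~\ref{cor:sample} with $t=5$. Both are good with probability at least $9/10$, and we assume that this is the case.

For $k=2^{-15},1,2,4,\ldots$ in turn, we set $\beta=k/(128\epsilon_0)^p$ and run Algorithm~\ref{alg:repeated} with the schedule~\eqref{eq:schedule} for both $F$ and $\bar F$. We stop when both values of $\psi$ are at most $3000k$. By Lemma~\ref{lem:code}(i) and Proposition~\ref{pro:lower}, each value is at most $1344(\log N+k)$. Hence we stop at the latest when $k\ge\log N$. This takes polynomial time, because covering an enclosing box shows that $\log N$ is polynomially bounded.

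Let $\caC$ and $\bar\caC$ be the final sets for $F$ and $\bar F$. If we stop at $k=2^{-15}$, which is always the case when $N=1$, then both are singletons by Lemma~\ref{lem:code}(ii), and we output $h=0$. Otherwise, $1\le k\le2\log N$, and we output $h=66002k$. In both cases, $|\caC|\,|\bar\caC|\le2^h$ and $h=O(\log N)$.

By Lemma~\ref{lem:code}(iii), every $w\in B(F)$ is within distance $2(1+2\cdot30000\cdot128)\epsilon_0\le\epsilon/2$ of a point $c-\bar c$ with $c\in\caC$ and $\bar c\in\bar\caC$. As in~\cite{Yoshida}, we move each such point into $B(F)$ by a minimum-norm computation. Lemma~\ref{lem:standard}(iv), applied to $F-(c-\bar c)$, gives a nearest point of $B(F)$ in the $\ell_p$-norm. Replacing $c-\bar c$ with it at most doubles the distance to $w$, so we obtain an $\epsilon$-cover.

The cover is described by $w_0$ and by $D^*$, $\ell^*$, and $\psi$ for the two functions. Since $\caZ^*$ is closed under taking subsets, depth-first search lists it in polynomial time per member.
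\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
The largest width of $B(F)$ along a coordinate axis is $\omega=\max_v\set{F(\set v)+F(V\setminus\set v)-F(V)}$, and the diameter lies in $[\omega,n\omega]$. In Theorem~\ref{the:algorithm}, the diameter is at most $2\epsilon$ if $h=0$, and it exceeds $\epsilon/C$ if $h>0$. Hence $O(\log n)$ runs determine it within a constant factor. We increase $t$ in Corollary~\ref{cor:sample} so that all runs succeed with probability at least $9/10$. For any $w_0\in B(F)$, the sum of $\|w_0\|_2$ and the $\ell_2$-diameter lies between $\rad(F)$ and $3\,\rad(F)$.

Now let $F$ be integer-valued and $L=|B(F)\cap\bbZ^V|$. We use two standard facts, valid for every positive integer $q$~\cite{Fujishige}. A non-empty intersection of $B(qF)$ with an integral box contains an integer point, and every integer point of $B(qF)$ is a sum of $q$ integer points of $B(F)$. Together, they give $N_\infty(1/q,B(F))\le L^q$. For $p=\lceil\log n\rceil$, we have $\|x\|_\infty\le\|x\|_p\le2\|x\|_\infty$. Therefore, the output for $\epsilon=1/3$ satisfies $\log L\le h\le C\lceil6C\rceil\log L$.
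\end{proof}

\section{Estimating a Point of a Base Polytope}\label{sec:minimax}

In this section, we prove Theorem~\ref{the:minimax}. After scaling, we may assume $\sigma=1$. If the centered function $F$ is identically zero, then $B(F)$ is a point and we take all thresholds to be infinite. Otherwise, $\max_vF(\set v)>0$ by subadditivity, and the same holds for $\bar F$.

Let $\gamma$ be the largest number of the form $2^j$ $(j\in\bbZ)$ that is at most $\min\set{1,\max_vF(\set v)}$, and let $\delta=\gamma2^{-\lceil\log n\rceil}$. Then all sizes are powers of two, and some digit has size $\gamma$. We run Algorithm~\ref{alg:repeated} with $T=n$ and
\[
a_i(t)=\begin{cases}0&\text{if }s_i\ge2\text{ and }t>T2^{-s_i^2},\\ s_i^2&\text{otherwise.}\end{cases}
\]
Digits of weight zero are never selected. Hence the output satisfies
\begin{equation}\label{eq:tails}
\psi=\sum_{i\in D}\pi_is_i^2,\qquad\text{and}\qquad\pi_i\le2^{-s_i^2}\ \text{ whenever }s_i\ge2 .
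\end{equation}
We call a digit \emph{exhausted} if $a_i^*=0$. Let $\theta_v\ge2$ be the smallest size of an exhausted digit at $v$, with $\theta_v=\infty$ if there is none.

\subsection{Upper bound on the risk}

\begin{lemma}\label{lem:thresholds}
We have $\psi>0$ and $\sum_v2^{-\theta_v^2}\le11\psi$. Moreover, $\sum_v\min\set{w^+(v),\theta_v}^2\le200\psi$ for every $w\in B(F)$.
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:repeated} to a single digit of size $\gamma$ gives $\gamma^2\le10\psi$. An exhausted digit $i$ satisfies $2^{-s_i^2}<\pi_i+1/n\le\pi_is_i^2+1/n$, and so $\sum_v2^{-\theta_v^2}\le\psi+1$. If this sum is non-zero, then there is a digit of size at least two. In that case $\gamma=1$, and hence $1\le10\psi$.

Given $w$, let $x(v)=\min\set{w^+(v),\theta_v/2}$. For each $v$ with $x(v)\ge\delta$, take the digit at $v$ whose size lies in $(x(v)/2,x(v)]$. These digits form a feasible set, and none of them is exhausted. By Lemma~\ref{lem:repeated}, $\|x\|_2^2\le40\psi+n\delta^2\le50\psi$. The last claim follows because $\min\set{w^+(v),\theta_v}\le2x(v)$.
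\end{proof}

\subsection{Lower bound on the risk}

We first construct a random point of $B(F)$ that has small variance and is correlated with a vector of independent light-tailed variables.

\begin{lemma}\label{lem:prior}
Let $\psi'=\psi/128$. There are finitely supported random vectors $W\in B(F)$ and $\xi\in\bbR^V$ with $\E\xi=0$ such that
\[
\E\langle W,\xi\rangle\ge\frac{\psi'}{32},\qquad\E\|\xi\|_2^2\le\psi',\qquad\E\|W-\E W\|_2^2\le16\psi',
\]
and $\E e^{\langle z,\xi\rangle}\le e^{\kappa\|z\|_2^2}$ for every $z\in\bbR^V$, where $\kappa$ is an absolute constant.
\end{lemma}
\begin{proof}
The vector $\pi'=\pi/128$ is admissible because the empty set is, and $\psi'=\sum_i\pi'_is_i^2$. Let $R\sim\pi'$. By Lemma~\ref{lem:independent} with $a_i=s_i^2$, we can fix $A$ such that the allocation $y=y(A,R)$ satisfies $\E\sum_is_iy_i\ge\psi'/16$. Let $W=\ext_A(\tilde y)$. Let $\xi$ agree with $u_R-\E u_R$ on $A$ and be zero elsewhere. By the independence of the digits, $\E\|\xi\|_2^2\le\psi'$.

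We have $\langle\tilde y,u_R\rangle\ge\sum_is_iy_i$ and $0\le\tilde y\le u_R$. To bound $\|\E u_R\|_2^2$, we expand the square at each coordinate and charge each pair of digits to the larger one. Since $\pi'\le1/128$, this gives
\[
\|\E u_R\|_2^2\le2\sum_{i\in D}\pi'_is_i\cdot\frac{2s_i}{128}=\frac{\psi'}{32}.
\]
Hence $\E\langle W,\xi\rangle=\E\langle\tilde y,u_R\rangle-\langle\E\tilde y,\E u_R\rangle\ge\psi'/32$.

By Lemmas~\ref{lem:extension} and~\ref{lem:allocation}, adding a digit $i$ to $R$ moves $W$ by at most $4s_i$ in the $\ell_1$-norm, and thus in the $\ell_2$-norm. The Efron--Stein inequality (Proposition~\ref{pro:facts}(i)) gives the bound on the variance of $W$.

Finally, $u_R(v)$ is at most twice the largest size of a digit of $R$ at $v$. By~\eqref{eq:tails},
\[
\E2^{u_R(v)^2/8}\le\sqrt2+\sum_{s\in\set{2,4,8,\ldots}}2^{-s^2}2^{s^2/2}\le2 .
\]
The coordinates of $\xi$ are independent, so the last claim follows from Proposition~\ref{pro:facts}(ii).
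\end{proof}

\begin{lemma}\label{lem:risk-lower}
We have $\risk(1,B(F))=\Omega(\psi)$.
\end{lemma}
\begin{proof}
Take $W$ and $\xi$ from Lemma~\ref{lem:prior}, and let $\alpha=1/(128(17\kappa+8))$. Since $0\in B(F)$, we have $\alpha W\in B(F)$. Let $Y=\alpha W+g$, where $g$ is an independent standard normal vector. Comparing the conditional law of $Y$ with the normal distribution centered at $\alpha\E W$, we see that the mutual information, measured in nats, satisfies
\[
\mathcal I(\xi;Y)\le\mathcal I(W;Y)\le\frac{\alpha^2}2\E\|W-\E W\|_2^2\le8\alpha^2\psi' .
\]

Suppose that some estimator satisfies $\E\|\hat w(Y)-\alpha W\|_2^2\le\alpha^2\psi'/64^2$. Then $z=\hat w(Y)/\alpha-\E W$ satisfies $\E\|z-(W-\E W)\|_2^2\le\psi'/64^2$. The Cauchy--Schwarz and triangle inequalities give
\[
\E\langle z,\xi\rangle\ge\frac{\psi'}{64}\qquad\text{and}\qquad\E\|z\|_2^2\le17\psi' .
\]
Let $\varphi(\xi,Y)=\alpha\langle z,\xi\rangle-\kappa\alpha^2\|z\|_2^2$. If $\xi$ and $Y$ are drawn independently from their marginals, then $\E e^\varphi\le1$ by Lemma~\ref{lem:prior}. Hence Proposition~\ref{pro:facts}(iii) gives
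\[
\frac{\alpha\psi'}{64}-17\kappa\alpha^2\psi'\le\E\varphi(\xi,Y)\le8\alpha^2\psi' .
\]
As $\psi'>0$, this contradicts the choice of $\alpha$. Therefore $\risk(1,B(F))\ge\alpha^2\psi'/64^2$.
\end{proof}

\subsection{Consolidation of results}

\begin{proof}[Proof of Theorem~\ref{the:minimax}]
By Corollary~\ref{cor:sample}, we obtain good distributions for $F$ and $\bar F$ with probability at least $9/10$. We compute $\psi$ and $\theta$ for $F$, and the corresponding $\bar\psi$ and $\bar\theta$ for $\bar F$, in polynomial time. We then set $\lambda_v=2\min\set{\theta_v,\bar\theta_v}$.

By Proposition~\ref{pro:facts}(iv), the mean squared error at coordinate $v$ is at most
\[
2^{-\theta_v^2}+2^{-\bar\theta_v^2}+5\min\set{w^+(v),\theta_v}^2+5\min\set{(-w)^+(v),\bar\theta_v}^2 .
\]
By Lemma~\ref{lem:thresholds}, the risk is at most $1011(\psi+\bar\psi)$ for every $w\in B(F)$. The polytopes $B(F)$ and $B(\bar F)=-B(F)$ have the same minimax risk, which is $\Omega(\psi+\bar\psi)$ by Lemma~\ref{lem:risk-lower}. Hence the estimator is minimax up to a constant factor, and $\psi+\bar\psi$ is the required approximation.
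\end{proof}

\appendix

\section{Facts from Probability}

Section~\ref{sec:minimax} uses the following standard results.

\begin{proposition}\label{pro:facts}
\leavevmode
\begin{itemize}
\item[(i)] \textup{(Efron--Stein; see~\cite{BLM}.)} If $R\sim\pi$ and $W$ is a vector-valued function of $R$, then
\[
\E\|W(R)-\E W(R)\|_2^2\le\sum_i\pi_i(1-\pi_i)\E\|W(R\cup\set i)-W(R\setminus\set i)\|_2^2 .
\]
\item[(ii)] \textup{(See~\cite{Vershynin}, Sections 2.5 and 2.6.)} There is an absolute constant $\kappa>0$ such that every real random variable $X$ with $\E2^{X^2/8}\le2$ satisfies $\E e^{t(X-\E X)}\le e^{\kappa t^2}$ for all $t\in\bbR$.
\item[(iii)] \textup{(Donsker--Varadhan; see~\cite{BLM}.)} Let $X'$ and $Y'$ be independent, with the same laws as $X$ and $Y$, respectively. If $\varphi(X,Y)$ is integrable, then $\E\varphi(X,Y)\le\mathcal I(X;Y)+\ln\E e^{\varphi(X',Y')}$, where the mutual information is in nats.
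\item[(iv)] \textup{(See~\cite{DJideal}.)} If $g$ is a standard normal variable, $\mu\in\bbR$, and $\lambda\in[0,\infty]$, then
\[
\E\bigl(\soft_\lambda(\mu+g)-\mu\bigr)^2\le e^{-\lambda^2/2}+\min\set{\mu^2,1+\lambda^2}.
\]
\end{itemize}
\end{proposition}

\end{document}
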